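# The Exact Value of Infinite-Horizon Resilient Network Games, with Applications to Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker jams links of a network and a defender recovers some of them. Each draws on energy that is recharged at a constant rate and can be stored without limit. We solve the zero-sum, time-slotted version of this game over the infinite horizon. The utility is the lower long-run average of a bounded reward, which may depend on the links and on a state with fading memory. The value is $\sup_P\inf_q H(P(q),q)$, where $H(p,q)$ is the value of an unconstrained game with energy prices $p$ and $q$, and $P$ ranges over nonnegative concave functions. It can differ from both classical Lagrangian bounds. For rewards that depend only on the links, we give an explicit formula and an explicit optimal attack. For consensus with Gaussian noise proportional to the disagreement, the value is the optimal convergence exponent. For noise-free consensus, we obtain an explicit rate that the defender can guarantee.

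## I. Introduction

Agents that coordinate over wireless links depend on a network that an adversary can jam [1], [2]. Jamming costs energy, and so does transmitting strongly enough to overcome it. The performance that a network can sustain is therefore decided by how the two sides spend their energy over time.

Games of this kind have been studied for remote estimation [3], distributed averaging [4], and network protection [5]. Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu [6] introduced a version in which an attacker removes edges, a defender restores some of them, and both players recharge at constant rates. They characterized the equilibrium of each attack for players who do not look beyond it. They also gave a bound on the consensus time, which does not involve the defender's energy. In their later work [7], the players optimize over a finite rolling horizon.

These results leave open what the defender can guarantee against an attacker who plans arbitrarily far ahead. The stored energies are unbounded state variables. The standard remedy is to replace each constraint by a price, which gives an unconstrained game with value $H(p,q)$ and the two bounds $\sup_p\inf_q H$ and $\inf_q\sup_p H$. We will see that neither bound is the answer, even on a path of three agents.

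In this paper, we show that the attacker's price must be a *concave function* of the defender's price. For the zero-sum slotted game with fading memory, the value of the lower long-run average reward is

$$v^*=\sup_{P\ge 0\ \text{concave}}\ \inf_{q\ge0}H(P(q),q).$$

The attacker has one battery, and the defender may have any number. To approach the value, the defender sets the prices from the ratios of the stored energies. For rewards that depend only on the links, an optimal attacker saves energy, observes the defender's spending, and then chooses how to spend its savings. We apply these results to network design and to consensus, the two uses proposed in [6].

Among general results, the closest are the following. Games with constraints on both players are solved by linear programming in [8], where the players control independent, privately observed processes. A reactive defender is outside that class. In [9]–[12], the constraints are objectives of one player. Bidding games with charging [13] have two rechargeable budgets and qualitative objectives. Arbitrary Boolean combinations of long-run average conditions are undecidable [14].

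Our proofs borrow three ideas. Playing a scalarized game over long blocks comes from approachability theory [15], [16]. Deriving prices from storage levels is standard in Lyapunov optimization [17]. Passing to a deterministic game and studying the set from which a player cannot be expelled is in the spirit of [18], [19]. To our knowledge, the concave price formula is new.

Section II defines the game, and Section III states its solution. Section IV treats consensus. Examples and conclusions follow in Sections V and VI, and the proofs are in the Appendices.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ agents. Time is divided into slots $k=0,1,\dots$ of length $h$. In slot $k$, the attacker jams a set $S_k\subseteq\mathcal E$. The defender observes $S_k$ and recovers a set $R_k\subseteq S_k$. The agents then communicate over

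$$\mathcal G(S_k,R_k):=(\mathcal V,(\mathcal E\setminus S_k)\cup R_k).$$

We say that the attacker *rests* if $S_k=\emptyset$.

We retain the dwell times of [6]. An *attack* is a maximal run of slots with the same nonempty jammed set. It must be immediately preceded by $\gamma^{\rm A}$ slots of rest, and no recovery is possible in its first $\gamma^{\rm D}$ slots. Both are nonnegative integers, with $\gamma^{\rm A}\ge1$ if $\gamma^{\rm D}\ge1$. Put $\eta:=\gamma^{\rm D}/(\gamma^{\rm A}+\gamma^{\rm D})$, with $\eta:=0$ if $\gamma^{\rm D}=0$. These rules are tracked by a *timer* $z_k$. It records $S_{k-1}$ and the length of its current run, capped at $\gamma:=\max\{\gamma^{\rm A},\gamma^{\rm D},1\}$.

Energy is measured in units of one edge for one slot. The defender has $\nu\ge1$ batteries, and each edge is assigned to one of them, for instance that of an incident agent. The vector $m(R)\in\mathbb R^\nu$ counts the edges of $R$ assigned to each battery. The stored energies $e_k\in\mathbb R$ of the attacker and $w_k\in\mathbb R^\nu$ of the defender obey

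$$e_{k+1}=e_k+a-|S_k|,\qquad w_{k+1}=w_k+d-m(R_k),\tag{1}$$

and they must remain nonnegative. The recharge rates $a,d_1,\dots,d_\nu$ are positive. For $\nu=1$ these are the constraints of [6], with $a=\rho^{\rm A}/\beta^{\rm A}$ and $d=\rho^{\rm D}/\beta^{\rm D}$. No battery changes by more than $M:=\max\{a,|\mathcal E|,d_1,\dots,d_\nu\}$ in one slot. For vectors, inequalities and the minimum $\wedge$ are componentwise, and $|\cdot|$ is the $\ell_1$ norm.

The reward may depend on a physical state $y_k$ in a Borel space $Y$. Given the past and the current actions, $y_{k+1}$ has law $K_{S_k,R_k}(y_k,\cdot)$. The defender receives $g_k:=g(y_k,S_k,R_k)$, where $g$ is measurable and $|g|\le\bar g$. Throughout, we make the following assumption.

**Assumption 1 (fading memory).** There are a metric on $Y$ bounded by $1$ and constants $\ell<\infty$ and $\mu<1$ such that

$$\operatorname{Lip}g(\cdot,S,R)\le\ell,\qquad \operatorname{Lip}(K_{S,R}\varphi)\le\mu\operatorname{Lip}\varphi$$

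for all $S,R$ and all bounded measurable Lipschitz functions $\varphi$.

The assumption holds in each of these cases.

1. The reward is *link-based*, that is, $Y$ is a single point. An example is the generalized edge connectivity $\widehat\lambda$ of [6]. It equals the edge connectivity of a connected graph, and otherwise one minus the number of components.
2. The dynamics contract and $g$ is Lipschitz. An example is the consensus filter $y_{k+1}=\mu\exp(-hL_k)y_k+(1-\mu)\xi_k$ on $[0,1]^n$ with the maximum norm. Here $L_k$ is the Laplacian of $\mathcal G(S_k,R_k)$, and the inputs $\xi_k\in[0,1]^n$ are i.i.d.
3. All laws $K_{S,R}(y,\cdot)$ dominate a common nonzero measure. Here one uses the discrete metric.

Both players observe the entire past and may randomize. Their strategies must respect the dwell times and the energy constraints. The defender maximizes, and the attacker minimizes,

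$$\underline U:=\liminf_{k\to\infty}\frac1k\sum_{l<k}g_l.\tag{2}$$

Thus the defender seeks a guarantee that holds at all large times. We write $\overline U$ for the corresponding upper limit.

**Remark 1.** In contrast to [6], time is slotted, the defender may change the recovered set during an attack, and the recharge rates may exceed one. Our game is also zero-sum. Since $g$ may include the cost of recovery, it covers the defender's security level for the long-run average of its utility in [6]. We do not study general-sum equilibria.

## III. Game Analysis

### A. Brief Summary of the Results

We first replace the energy constraints by prices and express the value through the resulting game. We then evaluate this expression for narrower classes of rewards, as listed in Table I.

**Table I. Values of the game**

| Reward | Criterion | Defender batteries | Result |
|---|---|---|---|
| Assumption 1 | $\underline U$ | any number | Theorem 3.2 |
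| Assumption 1 | $\overline U$ | one | Corollary 3.3 |
| Link-based | $\underline U$ | any number | Theorem 3.4 |
| One minus the number of components | $\underline U$ | one | Corollary 3.5 |

### B. Analysis of the Value

Fix prices $p\in\mathbb R_+$ and $q\in\mathbb R_+^\nu$. The *priced game* has the same dwell times and dynamics, no energy constraints, and the reward

$$g^{p,q}:=g-p\,(a-|S|)+q\cdot(d-m(R)).\tag{3}$$

Its state is $s=(z,y)$. Its $N$-slot value is given by $W_0=0$ and

$$W_{N+1}(z,y)=\min_S\max_R\big\{g^{p,q}(y,S,R)+\big(K_{S,R}W_N(z',\cdot)\big)(y)\big\}.\tag{4}$$

Here $S$ and $R$ range over the actions that the timer permits, and the next timer state $z'$ depends only on $z$ and $S$.

**Lemma 3.1.** *There are constants $C,Q>0$ and a function $H$ such that, for all prices, all $N$, and all $s$:*

1. $|W_N(s)-NH(p,q)|\le C(1+p+|q|)$.
2. $|H(p,q)-H(p',q')|\le M(|p-p'|+|q-q'|)$.
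3. *The maximum in (4) is attained by a set that uses no battery $j$ with $q_j\ge Q$. If $p\ge Q$, the minimum is attained by $S=\emptyset$.*

In particular, $H$ is obtained by ordinary value iteration, with no energy variables in the state. Let $\mathcal P$ be the set of concave functions $P:\mathbb R_+^\nu\to\mathbb R_+$. Our main result is the following.

**Theorem 3.2.** *Under Assumption 1, for all initial states and energies, the game (1), (2) has the value*

$$v^*=\sup_{P\in\mathcal P}\ \inf_{q\ge0}H(P(q),q).\tag{5}$$

*More precisely:*

1. *For every $v<v^*$, the defender has a strategy that gives $\underline U\ge v$ almost surely against every attacker strategy.*
2. *The attacker has a strategy that gives $\underline U\le v^*$ almost surely against every defender strategy.*

Up to a small regularization, the defender's strategy is as follows. At the start of each block of slots, it chooses $q$ to minimize $q\cdot w-P(q)e$. During the block, it plays optimally in the game with prices $(P(q),q)$. With one battery, this selects the point at which the slope of $P$ equals the energy ratio $w/e$.

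Concavity has a simple origin. Let $u$ be the reward accumulated in excess of a target rate. At price $q$, the defender's reserve per unit of stored attack energy is $(u+q\cdot w)/e$. Its worst case is an infimum of affine functions of $q$.

Exchanging the players solves the game for the upper limit as well.

**Corollary 3.3.** *If $\nu=1$, the game with utility $\overline U$ has the value $v^+=\inf_{P\in\mathcal P}\sup_{p\ge0}H(p,P(p))$. Moreover,*

$$\sup_p\inf_qH\ \le\ v^*\ \le\ v^+\ \le\ \inf_q\sup_pH.\tag{6}$$

### C. Link-Based Rewards

Suppose that $g=g(S,R)$. We define finitely many *modes* $\alpha$ of the attacker. Each has a mean energy consumption $a_\alpha$. It also has a function $f_\alpha(r)$, the best mean reward of a defender whose mean consumption is at most $r\in\mathbb R^\nu_+$.

- The *sustained mode* on $S$ jams $S$ in every slot. Here $a_\alpha=|S|$, and $f_\alpha(r)$ is the maximum of $\mathbb E\,g(S,R)$ over random sets $R\subseteq S$ with $\mathbb E\,m(R)\le r$. Rest is the case $S=\emptyset$.
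- If $\gamma^{\rm D}\ge1$, the *pulsed mode* on $S$ repeatedly rests for $\gamma^{\rm A}$ slots and then jams $S$ for $\gamma^{\rm D}$ slots. Here $a_\alpha=\eta|S|$ and $f_\alpha\equiv(1-\eta)g(\emptyset,\emptyset)+\eta g(S,\emptyset)$.

The pulsed mode corresponds to Strategy A2b of [6]. Each $f_\alpha$ is nondecreasing, concave, and piecewise linear. For $a_\alpha<a<a_\beta$, define

$$F_{\alpha\beta}(r):=t f_\alpha(r)+(1-t)f_\beta\Big(\frac{d-tr}{1-t}\Big),\qquad t:=\frac{a_\beta-a}{a_\beta-a_\alpha}.\tag{7}$$

Also put $F_{\alpha\alpha}:=f_\alpha$.

**Theorem 3.4.** *For every link-based reward,*

$$v^*=\min_{\alpha:\,a_\alpha\le a}\ \ \max_{0\le r\le d}\ \ \min_\beta F_{\alpha\beta}(r),\tag{8}$$

*where $\beta$ ranges over the modes for which $F_{\alpha\beta}$ is defined. It is optimal for the attacker to repeat the following episode, with lengths that grow sufficiently fast:*

1. *Run a minimizing mode $\alpha$.*
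2. *Observe the defender's mean consumption $r$, truncated at $d$, and choose a minimizing $\beta$.*
3. *If $\beta\ne\alpha$, spend the energy saved in the first step in mode $\beta$.*

For the number of components, the value has a closed form. Let $c(S)+1$ be the number of components of $\mathcal G(S,\emptyset)$. Let $\hat c$ be the least concave majorant on $\mathbb R_+$ of $b\mapsto\max\{c(S):|S|\le b\}$. A graph is *strongly balanced* if each subgraph on $n'\ge2$ vertices has at most $(n'-1)|\mathcal E|/(n-1)$ edges. Such graphs exist whenever $n-1\le|\mathcal E|\le\binom n2$ [20].

**Corollary 3.5.** *Let $\nu=1$, and let $g$ be one minus the number of components of $\mathcal G(S,R)$. Then*

$$-v^*=\max\{\eta\,\hat c(a/\eta),\ \hat c(a)-d\},\tag{9}$$

*where the first term is $0$ if $\eta=0$. For rational $a,d$, this is computable in polynomial time. Among connected graphs with given $n$ and $|\mathcal E|$, every strongly balanced graph maximizes $v^*$, simultaneously for all recharge rates and dwell times.*

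### D. Discussion

By Theorem 3.2, initial energies have no long-run effect. The order of events does matter. The constraint $r\le d$ in (8) expresses that the defender can save for a later attack but cannot borrow from the future. This asymmetry is absent from constraints on long-run averages alone.

Formula (9) separates the roles of energy and reaction time. Once $d\ge\hat c(a)-\eta\hat c(a/\eta)$, more recovery energy is of no use, because the attacker does equally well with pulses that end before the defender reacts.

## IV. Application to Consensus Problem

Let $V(x):=\max_ix_i-\min_ix_i$, and consider

$$x_{k+1}=\exp(-hL_k)x_k+\sigma V(x_k)\xi_k,\qquad V(x_0)>0,\tag{10}$$

where the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^n$. For $\sigma=0$, this is the protocol of [6] sampled at the slot boundaries. For $\sigma>0$, it includes errors proportional to the current disagreement. Both players may observe $x_k$. Define the consensus time and its growth coefficient by

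$$T(\epsilon):=h\inf\{k:V(x_l)\le\epsilon\ \text{ for all } l\ge k\},\qquad \Theta:=\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\ln(1/\epsilon)}.$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For $\sigma>0$, we take $y_k:=\Pi x_k/V(x_k)$ and

$$g(y,S,R):=-\mathbb E\ln V\big(\exp(-hL)y+\sigma\xi_0\big),\tag{11}$$

where $L$ is the Laplacian of $\mathcal G(S,R)$.

**Proposition 4.1.** *Let $\sigma>0$. Then Assumption 1 holds for (11), and under all strategies,*

$$\liminf_{k\to\infty}\,-\tfrac1k\ln V(x_k)=\underline U\quad\text{almost surely.}$$

*Hence (5) is the optimal convergence exponent. If $v^*>0$, the defender can ensure $\Theta\le h/v$ for any $v\in(0,v^*)$, and the attacker can ensure $\Theta\ge h/v^*$. If $v^*\le0$, the attacker can ensure $\Theta=\infty$.*

Without noise, Assumption 1 need not hold for $y_k$. Theorem 3.4 still gives an explicit guarantee, which we do not claim to be tight.

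**Proposition 4.2.** *Let $\sigma=0$ and $\nu=1$. Let $v_2$ be the value (8) for the algebraic connectivity $g=\lambda_2(\mathcal G(S,R))$. For any $v\in(0,v_2)$, the defender can ensure $\Theta\le1/v$ without observing the agents' states. Moreover,*

$$v_2\ge\lambda_2(\mathcal G)\max\big\{1-a,\ \min\{1-\eta,\ d/|\mathcal E|\}\big\}>0.\tag{12}$$

The bound in [6, Sec. IV] requires $a<1$. It uses one contraction of $V$ by $\exp(-h\gamma^{\rm A}L_{\mathcal G})$ per game, and the contraction factor is at least $\exp(-h\gamma^{\rm A}\lambda_2(\mathcal G))$. Its coefficient of $\ln(1/\epsilon)$ is therefore at least $1/[(1-a)(1-\eta)\lambda_2(\mathcal G)]$. The coefficient $1/v_2$ is smaller whenever $\eta>0$, and it is finite for every $a$.

## V. Numerical Examples

First, take the path on three agents with $g=\widehat\lambda$, no dwell times, $\nu=1$, $a=3/2$, and $d=1/2$. Indexing the modes by the number of jammed edges, we have

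$$f_0=1,\qquad f_1(r)=-1+2\min\{r,1\},\qquad f_2(r)=-2+\tfrac32\min\{r,2\}.$$

In (8), the choice $\alpha=0$ gives $-1/2$. The choice $\alpha=1$ gives $-5/8$, at $r=1/2$ and $\beta=2$. The attacker should thus jam one edge while saving, and then jam both.

By (15) in Appendix D, $H=\min\{H_0,H_1,H_2\}$, where

$$H_0=1-\tfrac{3p}2+\tfrac q2,\qquad H_1=-\tfrac p2+\big|1-\tfrac q2\big|,\qquad H_2=\tfrac p2+\max\big\{\tfrac q2-2,\ 1-\tfrac{3q}2\big\}.$$

The function $P(q)=\min\{13/12+q/3,\ 5/4\}$ attains (5). The best constant price is $p=9/8$, which gives only $-11/16$.

Next, both $\frac14H_0+\frac34H_2$ and $\frac12H_1+\frac12H_2$ are at least $-\frac12$, with equality at $q=3/2$. The open sets $\{H_2<-\frac12\}$ and $\{\min\{H_0,H_1\}<-\frac12\}$ are therefore disjoint. The first lies in $p<3/2$, and the second lies in $p>1$. A continuous curve defined for all $p>0$ cannot stay in their union, so $v^+\ge-\frac12$. Altogether,

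$$\sup_p\inf_qH=-\tfrac{11}{16}\ <\ v^*=-\tfrac58\ <\ v^+=\inf_q\sup_pH=-\tfrac12.$$

Thus $v^*$ differs from both Lagrangian bounds, and the two long-run criteria have different values.

Second, take the graph with four agents and five edges from the first simulation in [6]. With $h=0.1$, its parameters give $a=3/4$, $d=1/6$, and $\eta=3/4$. Jamming $0,\dots,5$ edges lowers $\widehat\lambda$ at worst to $2,1,-1,-1,-2,-3$. Hence $\widehat\lambda\ge2-\frac32|S|$, and so $v^*\ge7/8$. Rest followed by pulses on a minimum cut attains $7/8$.

In that simulation, the attacker jams all five edges. An attacker restricted to this action cannot bring the average below $5/4$. The optimal attack causes a mean loss of $9/8$, compared with at most $3/4$.

## VI. Conclusion

We have determined the infinite-horizon value of the zero-sum slotted jamming and recovery game under fading memory. The value is described by a concave relation between the players' energy prices. For link-based rewards, this gives explicit optimal attacks. It also gives optimal networks for the number of components and the optimal exponent for consensus with relative Gaussian noise.

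The exact exponent for noise-free consensus remains open. So does the case of several attacker batteries, since our proof uses the fact that a single large reserve permits every attack.

## Appendix A: Proof of Lemma 3.1

The price terms and the permitted actions do not depend on $y$. Induction in (4) therefore gives $\operatorname{Lip}W_N(z,\cdot)\le\omega:=\ell/(1-\mu)$. Thus the oscillation of $W_N(z,\cdot)$ is at most $\omega$, for all prices.

Let $b:=\bar g+M(p+|q|)$, so that $|g^{p,q}|\le b$. The operator in (4) is monotone and commutes with the addition of constants. Hence $|W_{N+1}-W_N|\le b$, the sequence $\sup W_N$ is subadditive, and $\inf W_N$ is superadditive.

The attacker can reach any timer state $(S,j)$ in exactly $D:=2\gamma+1$ slots. If $S\ne\emptyset$, it rests and then jams $S$ in the last $j$ slots. If $S=\emptyset$, it rests, jams for one slot, and rests in the last $j$ slots. So for all $s,s'$,

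$$W_N(s)-Db\le W_{N+D}(s)\le Db+\omega+W_N(s').$$

The oscillation of $W_N$ is thus at most $2Db+\omega$. By Fekete's lemma, there is $H$ with $\inf W_N\le NH\le\sup W_N$ for all $N$. This proves 1). Statement 2) follows from (3).

For 3), take $Q:=2\bar g+\omega+1$. Suppose that $R$ uses batteries priced at least $Q$. Deleting the corresponding edges saves at least $Q$. It leaves $z'$ unchanged, and so loses at most $2\bar g+\omega$.

Finally, let $p\ge Q$, and assume inductively that $W_N$ does not depend on $z$. The reply $R=\emptyset$ to a nonempty $S$ gives at least $p-2\bar g-\omega>0$ more than rest does. So rest is optimal, and $W_{N+1}$ does not depend on $z$. ∎

## Appendix B: Proof of Theorem 3.2

Since $H(0,q)\ge-\bar g$ and $H(p,0)\le\bar g$, the number $v^*$ in (5) is finite.

We use two facts about a block of $N$ slots. First, if $\Delta e$ and $\Delta w$ are the changes in the batteries, then

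$$\sum_{\rm block}g^{p,q}=\sum_{\rm block}g-p\,\Delta e+q\cdot\Delta w.\tag{13}$$

Second, number the slots of the block from $0$ and put $X_l:=\sum_{i<l}g_i^{p,q}+W_{N-l}(s_l)$. This is a submartingale if the defender follows (4), and a supermartingale if the attacker does. By Lemma 3.1, its increments are bounded by a constant times $1+p+|q|$, independently of $N$.

### 1) The defender's strategy

Let $4\varepsilon:=v^*-v$. Choose $P\in\mathcal P$ with $H(P(q),q)\ge v^*-\varepsilon$ for all $q$. Being concave and nonnegative, $P$ is nondecreasing in each coordinate. On $[0,Q]^\nu$, define

$$\tilde P(q):=P(q+\delta\mathbf 1)+\delta\sum_jq_j(2Q+1-q_j).$$

By Lemma 3.1, we can fix $\delta>0$ so that $H(\tilde P(q),q)\ge v^*-2\varepsilon$ on this cube.

The function $\tilde P$ is nonnegative and strongly concave, and it increases at rate at least $\delta$ in each coordinate. It is also Lipschitz, with constant $\Lambda$ say, because the shifted cube is a compact subset of the interior of $\mathbb R_+^\nu$.

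For $\theta\in\mathbb R^\nu_+$, let $q(\theta)$ be the unique maximizer of $\tilde P(q)-\theta\cdot q$ on the cube. It has three properties.

- If $\theta_j\le\delta$, then $q_j(\theta)=Q$.
- If $\theta_j\ge\Lambda$, then $q_j(\theta)=0$. Hence $q(\theta)=q(\theta\wedge\Lambda\mathbf 1)$.
- By strong concavity, $\|q(\theta)-q(\theta')\|_2\le\|\theta-\theta'\|_2/(2\delta)$.

Fix $N$ with $C(1+\max\tilde P+\nu Q)\le\varepsilon N$. Let $E\ge MN/\delta$ be a constant to be chosen below. At the start of each block, the defender sets

$$\theta:=\frac{w}{e+E},\qquad q:=q(\theta),\qquad p:=\tilde P(q).$$

It then follows (4) for $N$ slots, using no battery with $q_j=Q$. This is feasible, since $q_j<Q$ implies $w_j>\delta E\ge MN$.

Let primes denote values at the end of the block. If $\theta_j\le\Lambda$, then

$$|\theta_j'-\theta_j|=\frac{|\Delta w_j-\theta_j\Delta e|}{e'+E}\le\frac{(1+\Lambda)MN}{E}.$$

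The same bound holds if $\theta'_j\le\Lambda$, by symmetry. If both exceed $\Lambda$, their truncations agree. Therefore $|q'-q|\le\nu(1+\Lambda)MN/(2\delta E)$. Choose $E$ so large that $(1+\Lambda)M|q'-q|\le\varepsilon$ always holds.

Consider the potential

$$\Phi(e,w):=\min_{\hat q\in[0,Q]^\nu}\{\hat q\cdot w-\tilde P(\hat q)(e+E)\}.$$

The minimizer is $q(\theta)$, and the choice $\hat q=0$ shows that $\Phi\le0$. Using $q'$ as a candidate at the start of the block, we obtain

$$\Phi'-\Phi\ \ge\ q'\cdot\Delta w-\tilde P(q')\Delta e\ \ge\ q\cdot\Delta w-p\,\Delta e-\varepsilon N.$$

Let $Z_i$ be the total priced reward in block $i$. Summing (13) over $I$ blocks gives

$$\sum_{l<IN}g_l\ \ge\ \Phi(e_0,w_0)+\sum_{i<I}Z_i-\varepsilon NI.$$

The $Z_i$ are uniformly bounded. Given the past, each has mean at least $NH(p,q)-\varepsilon N\ge N(v^*-3\varepsilon)$. The strong law for martingale differences yields $\underline U\ge v^*-4\varepsilon=v$ almost surely.

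### 2) An auxiliary deterministic game

Now fix $v>v^*$ and $\varepsilon>0$ with $v-2\varepsilon>v^*$. Put $B:=\max\{M,\bar g+|v|\}$. A *position* is a point $\zeta=(e,w,u)$ of $\mathcal Z:=\mathbb R_+\times\mathbb R_+^\nu\times\mathbb R$. The attacker has two kinds of moves. Rest is always available. A price pair $(p,q)$ with $H(p,q)\le v-2\varepsilon$ is available when $e>B$.

The *outcomes* of a move are the points $\zeta+\Delta\in\mathcal Z$ with $\Delta\in[-B,B]^{\nu+2}$ and

$$\Delta e=a\ \ \text{for rest},\qquad \Delta u-p\,\Delta e+q\cdot\Delta w\le-\varepsilon\ \ \text{for }(p,q).\tag{14}$$

Let $\mathcal A_0:=\{\zeta\in\mathcal Z:u<-1\}$. Obtain $\mathcal A_j$ by adding to $\mathcal A_{j-1}$ every position with an available move whose outcomes all lie in $\mathcal A_{j-1}$. At this stage, we allow only rest and pairs with $p+|q|\le j$.

**Claim.** $\bigcup_j\mathcal A_j=\mathcal Z$.

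We first show by induction that each $\mathcal A_j$ is open in $\mathcal Z$. Let a move place $\zeta$ in $\mathcal A_j$, and suppose that $\zeta_i\to\zeta$ with $\zeta_i\notin\mathcal A_j$. For large $i$, the same move is available at $\zeta_i$ and has an outcome outside $\mathcal A_{j-1}$. A subsequence of these outcomes converges to an outcome at $\zeta$ outside $\mathcal A_{j-1}$, a contradiction.

Suppose now that $\mathcal B:=\mathcal Z\setminus\bigcup_j\mathcal A_j$ is nonempty. At a point of $\mathcal B$, every available move has an outcome in $\mathcal B$. Indeed, for large $j$, its outcomes outside $\mathcal A_j$ form a decreasing sequence of nonempty compact sets.

Repeated rest therefore produces points of $\mathcal B$ along which $e$ grows by $a$ per move, while the other coordinates change by at most $B$. Consequently,

$$P(q):=\lim_{\tau\to\infty}\ \inf\Big\{\frac{u+q\cdot w}{e}:\ (e,w,u)\in\mathcal B,\ e\ge\tau\Big\}$$

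is well defined and at most $B(1+|q|)/a$. It is nonnegative, since $u\ge-1$ on $\mathcal B$. It is concave, as a limit of infima of affine functions. Thus $P\in\mathcal P$.

By (5), there is $q$ with $H(p,q)<v-2\varepsilon$, where $p:=P(q)$. Put $F(\zeta):=u-pe+q\cdot w$. By the definition of $p$, the lower limit of $F/e$ as $e\to\infty$ in $\mathcal B$ is zero. Choose $\zeta_i\in\mathcal B$ with $e_i\to\infty$ and $F(\zeta_i)/e_i\to0$.

From $\zeta_i$, apply the move $(p,q)$ exactly $\lfloor e_i/(2B)\rfloor$ times, always selecting an outcome in $\mathcal B$. The first coordinate stays in $[e_i/2,3e_i/2]$, so the move remains available for large $i$. By (14), the final point $\zeta_i'$ satisfies

$$F(\zeta_i')\le F(\zeta_i)-\varepsilon\lfloor e_i/(2B)\rfloor.$$

Hence $e_i'\to\infty$ and $\limsup_iF(\zeta_i')/e_i'\le-\varepsilon/(3B)<0$. This contradiction proves the claim.

### 3) The attacker's strategy

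Choose $J$ with $(0,\mathbf 1,0)\in\mathcal A_J$. Consider a price move with $p+|q|\le J$. By Lemma 3.1, $W_N\le N(v-2\varepsilon)+C(1+J)$. Suppose that the attacker follows (4) for $N$ slots, and say that the block *fails* if $\sum g^{p,q}>N(v-\varepsilon)$. Azuma's inequality for $X_l$ gives $N_0$ such that failure has conditional probability at most $1/(2J)$ for all $N\ge N_0$. This holds uniformly in these prices, the initial state, and the defender's strategy.

Write $\Sigma_k:=\sum_{l<k}(g_l-v)$. An *episode* starting at time $k_0$ uses blocks of length $N\ge\max\{N_0,|w_{k_0}|,\Sigma_{k_0}\}$. At a block boundary $k$, the attacker computes

$$\zeta:=(0,\mathbf 1,0)+\tfrac1N\big(e_k-e_{k_0},\ w_k-w_{k_0},\ \Sigma_k-\Sigma_{k_0}\big).$$

If $\zeta\in\mathcal A_j\setminus\mathcal A_{j-1}$, it selects a move that places $\zeta$ in $\mathcal A_j$. Accordingly, it rests for $N$ slots or follows (4) at the selected prices. By the openness argument above, each such move works on an open set. Countably many moves therefore suffice, and the selection can be made measurable. The episode stops when a block fails or $\zeta\in\mathcal A_0$.

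A price move is used only if the first coordinate of $\zeta$ exceeds $B$. In that case $e_k>NB\ge NM$, so the block is feasible and this coordinate stays nonnegative. The $w$-coordinates of $\zeta$ are at least $w_k/N\ge0$. By (13), each block that does not fail produces an outcome in the sense of (14).

With conditional probability at least $1/2$, the episode therefore reaches $\mathcal A_0$ within $J$ blocks. At that time $\Sigma_k<\Sigma_{k_0}-N\le0$, so the average reward since time $0$ is below $v$.

The attacker runs such episodes forever, using $v=v^*+1/i$ in the $i$th. By the conditional Borel–Cantelli lemma, infinitely many reach $\mathcal A_0$ almost surely. Hence $\underline U\le v^*$. ∎

## Appendix C: Proof of Corollary 3.3

Appendix B does not use the order of play within a slot. It uses only Lemma 3.1, boundedness, the two facts about blocks, and each player's option to stay idle and recharge.

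Exchange the players and replace $g$ by $-g$. The priced reward becomes $-g^{p,q}$, with value $-H(p,q)$. The second part of Lemma 3.1, 3) takes the place of the first. Theorem 3.2 then gives the value $\sup_P\inf_p[-H(p,P(p))]$ for $-\overline U$, as claimed.

The outer inequalities in (6) follow by taking $P$ constant. The middle one follows from $\underline U\le\overline U$. ∎

## Appendix D: Proof of Theorem 3.4

We first show that

$$H=\min_\alpha H_\alpha,\qquad H_\alpha(p,q):=\max_{r\ge0}\{f_\alpha(r)+q\cdot(d-r)\}+p(a_\alpha-a).\tag{15}$$

In the priced game, recovery does not affect the future, so the defender maximizes (3) in each slot. Repeating mode $\alpha$ then yields the mean reward $H_\alpha$. This gives $H\le\min_\alpha H_\alpha$.

Conversely, consider any sequence of attacks. Group the $j\le\gamma^{\rm D}$ unrecoverable slots of each attack, if any, with the $\gamma^{\rm A}$ slots of rest before it. The jammed fraction of this group is at most $\eta$. Its mean reward is thus a convex combination of those of rest and of a pulsed mode. Every other slot earns the reward of a sustained mode. Only the first attack can lack its preceding slots, which causes a bounded error. This proves (15).

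Let $v_0$ be the right-hand side of (8), and let $r_\alpha$ attain the maximum for $\alpha$. For $a_\alpha<a$, define

$$P_\alpha(q):=\frac{f_\alpha(r_\alpha)-v_0+q\cdot(d-r_\alpha)}{a-a_\alpha}.$$

These functions are affine and nonnegative, and rest is one such mode. Hence $P:=\min_\alpha P_\alpha$ belongs to $\mathcal P$.

Fix $q$ and let $p:=P(q)$. If $a_\alpha\le a$, taking $r=r_\alpha$ in (15) gives $H_\alpha(p,q)\ge v_0$. If $a_\beta>a$, choose $\alpha$ with $p=P_\alpha(q)$. Take $t$ from (7) and $r':=(d-tr_\alpha)/(1-t)$. The price terms cancel in

$$t\big[f_\alpha(r_\alpha)+q\cdot(d-r_\alpha)+p(a_\alpha-a)\big]+(1-t)\big[f_\beta(r')+q\cdot(d-r')+p(a_\beta-a)\big],$$

which therefore equals $F_{\alpha\beta}(r_\alpha)\ge v_0$. The first bracket equals $v_0$. So the second is at least $v_0$, and $H_\beta(p,q)\ge v_0$. By (5), $v^*\ge v_0$.

For the reverse inequality, start from any history. The attacker rests for $\gamma^{\rm A}$ slots and runs a minimizing mode $\alpha$ for $N$ slots. The defender's mean consumption $\tilde r$ in these $N$ slots is at most $d+O(1/N)$, where the constant depends only on the game and the initial history. Put $r:=\tilde r\wedge d$, and choose a minimizing $\beta$, so that $F_{\alpha\beta}(r)\le v_0$.

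If $\beta\ne\alpha$, the attacker rests for $\gamma^{\rm A}$ slots and runs $\beta$ for $\lfloor N(1-t)/t\rfloor$ slots. Both phases are feasible, because every pulse begins with rest and $t(a-a_\alpha)=(1-t)(a_\beta-a)$. By (1), the defender's mean consumption in the second phase is at most $(d-tr)/(1-t)+O(1/N)$.

In each phase, the mean reward is at most the corresponding $f$ evaluated at the mean consumption, plus $O(1/N)$. These functions are nondecreasing and Lipschitz. At the end of the episode, the average reward since time $0$ is thus at most $v_0+O(1/N)$. Choosing $N$ so that the error is below $1/i$ in the $i$th episode forces $\underline U\le v_0$. Hence $v^*=v_0$, and this attack is optimal. ∎

## Appendix E: Proof of Corollary 3.5

Since $\mathcal G$ is connected, the sustained mode on $S$ has $f(r)=-\max\{c(S)-r,0\}$. Define the convex function $\psi(p,q):=\max_S\{qc(S)-p|S|\}\ge0$. By (15),

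$$H(p,q)=qd-pa-\max\{\psi(p,q),\ \eta\psi(p,1)\}\qquad(0\le q\le1),$$

and $H(p,q)=H(p,1)+(q-1)d$ for $q\ge1$. In particular, $H$ is jointly concave for $q\le1$. Moreover,

$$\hat c(b)=\min_{p\ge0}\{pb+\psi(p,1)\},\tag{16}$$

and for $b>0$ the minimizers are the supergradients of $\hat c$ at $b$. It follows that

$$\max_pH(p,0)=-\eta\hat c(a/\eta),\qquad \max_pH(p,1)=d-\hat c(a).$$

By (5), $v^*$ is at most the smaller of these two numbers.

Let $p_0$ and $p_1$ be the respective maximizers. If $\eta=0$, then $p_0=0$. Otherwise $a/\eta>a$, and $\hat c$ is concave. In both cases $p_0\le p_1$, so

$$P(q):=p_0+(p_1-p_0)\min\{q,1\}$$

belongs to $\mathcal P$. By the concavity of $H$, it attains the upper bound. This proves (9).

Cunningham's algorithm [21] maximizes $c(S)-p|S|$ in polynomial time. The minimum in (16) is attained at zero or at a breakpoint of $\psi(\cdot,1)$, hence at some $p=i/j$ with $0\le i<n$ and $1\le j\le|\mathcal E|$. So (9) is computable in polynomial time.

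Finally, concavity gives $\hat c(b)\ge(n-1)\min\{b/|\mathcal E|,1\}$ for every connected graph. In a strongly balanced graph, summing the edge bound over the components of $\mathcal G(S,\emptyset)$ gives

$$|\mathcal E|-|S|\le\frac{(n-1-c(S))\,|\mathcal E|}{n-1}.$$

Thus $c(S)\le(n-1)|S|/|\mathcal E|$. Such a graph is therefore connected, and it attains the lower bound on $\hat c$ for all $b$. Since (9) is monotone in $\hat c$, the graph is optimal. ∎

## Appendix F: Proof of Proposition 4.1

The state $y_k$ lies in the compact set $Y=\{y\perp\mathbf 1:V(y)=1\}$, and $V$ is a norm on $\mathbf 1^\perp$. With $\chi_k:=\exp(-hL_k)y_k+\sigma\Pi\xi_k$, we have

$$y_{k+1}=\chi_k/V(\chi_k),\qquad V(x_{k+1})=V(\chi_k)V(x_k).$$

Given the past and the actions, $\chi_k$ is Gaussian on $\mathbf 1^\perp$, with a fixed nonsingular covariance and a uniformly bounded mean. Its density is uniformly bounded below on the unit ball, so the laws of $y_{k+1}$ dominate a common nonzero measure. Also, $\ln V(\chi_k)$ has a uniformly bounded conditional second moment. Hence $g$ is bounded, and Assumption 1 holds with the discrete metric.

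The strong law for martingale differences gives $-\ln V(x_k)=\sum_{l<k}g_l+o(k)$ almost surely. This is the claimed identity.

If $0<v<\underline U$, then $V(x_k)\le\exp(-vk)$ for all large $k$, so $\Theta\le h/v$. If $v>\max\{\underline U,0\}$, then $V(x_k)>\exp(-vk)$ infinitely often, so $\Theta\ge h/v$. Theorem 3.2 completes the proof. ∎

## Appendix G: Proof of Proposition 4.2

We have $\|\Pi x_{k+1}\|_2\le\exp(-hg_k)\|\Pi x_k\|_2$ and $V(x)\le2\|\Pi x\|_2$. Hence $\underline U\ge v$ implies $\Theta\le1/v$. For a link-based reward, the strategy of Theorem 3.2 does not use $x_k$.

For (12), note that $g\ge0$ and $g(S,S)=\lambda_2(\mathcal G)$. Take first $P\equiv\lambda_2(\mathcal G)$. A defender who never recovers receives a priced reward of at least $(1-a)\lambda_2(\mathcal G)$ in every slot. So $v_2\ge(1-a)\lambda_2(\mathcal G)$.

Next, take $P\equiv0$ and $r=d$ in (15), which gives $v_2\ge\min_\alpha f_\alpha(d)$. A pulsed mode has $f_\alpha\ge(1-\eta)\lambda_2(\mathcal G)$. In a sustained mode, the defender can recover all jammed edges with probability $\min\{1,d/|\mathcal E|\}$. This proves (12). ∎
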